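\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\ms}{\mathsf}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xs}{x^{*}}
\newcommand{\ps}{p^{*}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}

\title[Dynamic tolling without timescale separation]{Dynamic Tolling without Timescale Separation:\\ Sharp Error Bounds from Logit to Exact Best Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

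\begin{document}

\begin{abstract}
How close to the social optimum do adaptive marginal-cost tolls keep a network whose travelers arrive and depart at random? For parallel links and a fixed logit parameter, Maheshwari, Kulkarni, Wu and Sastry bounded the limiting mean-square error by $\mc O(\mu+a/\mu)$, where $\mu$ is the discharge rate and $a\ll\mu$ is the step size of the tolls. We improve this to $\mc O(\mu)$ for every $a\in(0,1]$, with exponential tails, and show that the order $\mu$ is optimal. Our main theorem is a finite-time bound for route choice in an arbitrary multi-commodity network. It assumes convex latencies of bounded degree, and arrivals and discharge fractions within a constant factor of their means. It controls the tolls, and the loads weighted by the latency slopes at the perturbed social optimum. Its constant depends neither on $a$ nor on the convex perturbation that defines route choice, so it holds uniformly in the logit parameter and for exact best response. For a fixed logit parameter and smooth latencies, the mean-square error of the tolls alone is $\mc O(\min\{a,\mu\}+\mu^2)$. This order is also optimal, and it fails under exact best response.
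\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A toll equal to the marginal external cost of a link, evaluated at the social optimum, makes that optimum an equilibrium for selfish travelers. A traffic authority seldom knows the optimum, but it can move each toll gradually toward the marginal cost that it currently observes. The loads then react to the tolls, the tolls react to the loads, and both are disturbed by random arrivals and departures.

Maheshwari, Kulkarni, Wu and Sastry \cite{MKWS21} introduced a discrete-time model of this feedback on parallel links. In each step, a random fraction of the load, with mean $\mu$, leaves each link. New travelers choose links by a logit rule with parameter $\beta$, and each toll moves a fraction $a$ of the way toward the current marginal cost. Their main theorem states that, for $a\ll\mu$, the loads $X_n$ and tolls $P_n$ satisfy
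\begin{equation}\label{eq:old}
\limsup_{n\to\infty}\E\big[\|X_n-\xs\|^2+\|P_n-\ps\|^2\big]=\mc O\Big(\mu+\frac a\mu\Big),
\end{equation}
where $\xs$ is the perturbed socially optimal load and $\ps$ is its marginal-cost toll. They deduce that the squared error exceeds $\delta$ with limiting probability $\mc O((\mu+a/\mu)/\delta)$.

The bound \eqref{eq:old} has two limitations. It guarantees an error of order $\mu$ only if $a=\mc O(\mu^2)$, and such tolls need of order $\mu^{-2}$ steps or more to adjust. It also concerns a fixed $\beta$, whereas the true social optimum is approached in the limit $\beta\to\infty$.

We remove both limitations for the same toll update. Theorem \ref{thm:main} bounds the error at step $n$ by a constant times
\[
\mu+\exp\big(-n\min\{a,\mu\}/C\big)\qquad\text{for all }\mu\in(0,1),\ a\in(0,1],
\]
and shows that a further excess of $\delta$ has probability $\exp(-\Omega(\delta/\mu))$. With $a\geq\mu$, an error of order $\mu$ is thus reached in $\mc O(\mu^{-1}\log\mu^{-1})$ steps. The theorem allows any network in which travelers select a whole route on arrival. Its constants are the same for every convexly perturbed best response, including all logit rules and exact best response. It requires noise that is bounded relative to its mean (Assumption \ref{as:noise}) and latencies of bounded degree (Assumption \ref{as:degree}), and it weights the squared load error on each link by the slope of the latency at $\xs$. For parallel links and a fixed $\beta$, neither the degree condition nor the weights are needed, and the right side of \eqref{eq:old} becomes $\mc O(\mu)$ (Corollary \ref{cor:parallel}). For a fixed $\beta$ and smooth latencies we also prove a finer bound on the tolls (Theorem \ref{thm:tolls}). Proposition \ref{prop:lower} gives matching lower bounds for the limiting errors.

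Our proof of the main theorem never differentiates the travelers' response. It has three ingredients: \emph{(i)} we view the toll vector as the gradient of an average of tangent planes, which gives a primal and a dual one-step inequality; \emph{(ii)} when $a/\mu$ is small, we combine these two inequalities into a Lyapunov function; \emph{(iii)} when $a/\mu$ is not small, we measure the travelers' equilibrium gap against a moving average of past costs. The rate of this average is chosen so that the averaged cost splits into two moving averages of monotone functions of the load. The gap can then be bounded by Jensen's inequality, with no discretization error.

Several papers extend the scope of marginal-cost feedback. Chiu, Maheshwari, Su and Sastry \cite{Chiu} study adaptive tolls in a model where travelers choose arcs one at a time. Maheshwari et al.\ \cite{MKWS24} prove local convergence in general routing games when the step sizes and their ratio tend to zero. Como and Maggistro \cite{CM} treat a deterministic continuous-time model with instantaneous tolls and link-to-link propagation of traffic. The models of \cite{Chiu,CM} differ from ours, and our results do not subsume theirs.

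The general theory behind \eqref{eq:old}, for which see \cite{Borkar}, has also advanced. For Lipschitz and strongly monotone two-timescale recursions with $a\leq\mu$, Lamouri, Baudry and Gast \cite{LBG} prove a finite-time mean-square bound with limit $\mc O(\mu+a^2/\mu^2)$. Even where its hypotheses hold, this bound tends to zero only if $a/\mu\to0$. Its constant depends on the Lipschitz constant of the drift, which here grows with $\beta$. For linear recursions with separated timescales, Kwon, Dotson, Chen and Xie \cite{Kwon} obtain $\mc O(\mu)$ for the fast variable and $\mc O(a+\mu^2)$ for the slow one. The latter order can fail for nonlinear recursions \cite{LBG}.

Finally, our argument borrows from control and optimization. Passivity methods prove the stability of deterministic continuous-time population dynamics with smoothed payoffs \cite{FS,PMS,AM}, and our quantity $s_n$ is a discrete counterpart of the storage functions used there. The insight that smoothing need not be slow to preserve stability belongs to that work. The auxiliary average in \emph{(iii)} is inspired by the multipliers of Zames and Falb \cite{ZF}. Averaged tangent planes and the primal inequality come from dual averaging \cite{Nesterov} and the Frank--Wolfe method \cite{Jaggi}; see \cite{GJL,Harks} for Frank--Wolfe iterations on saddle problems and variational inequalities, with one step size for all variables. What we add is the sharp error of the stochastic discrete-time system, uniformly in the step-size ratio and in the route choice rule.

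Sec.~\ref{sec:model} describes the model. Sec.~\ref{sec:results} states the upper bounds and the lemmas behind them, Sec.~\ref{sec:examples} gives the lower bounds, and Sec.~\ref{sec:conclusion} concludes. The appendices contain the proofs.

\subsection*{Notations}
We write $[R]=\{1,\dots,R\}$, and $\|\cdot\|$ for the Euclidean norm. The Bregman divergence of a differentiable function $\varphi$ is $B_\varphi(x,y)=\varphi(x)-\varphi(y)-\ip{\nabla\varphi(y)}{x-y}$.

\section{Model}\label{sec:model}

The network has $R$ links and finitely many origin--destination pairs $j$. Pair $j$ has a finite nonempty set $\mc R_j$ of routes, each a set of links, and a steady-state demand $D_j>0$. Every link lies on some route. Let $A$ be the link--route incidence matrix, and put
\[
\mc V=\Big\{v\geq0:\ \sum_{r\in\mc R_j}v_r=D_j\ \text{for all } j\Big\},\qquad \mc Y=A\mc V .
\]
The latency $\ell_i:[0,\infty)\to\R$ of link $i$ is differentiable, convex and strictly increasing. Its marginal external cost is $m_i(x)=x\ell_i'(x)$. For a load vector $x$ we write $\ell(x)=(\ell_i(x_i))_i$ and $m(x)=(m_i(x_i))_i$.

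At step $n$, route $r$ carries a load $Z_r(n)\geq0$, the link loads are $X_n=AZ(n)$, and the tolls are $P_n\in\R^R_{\geq0}$. The initial state is deterministic, and $\mc F_n$ denotes the history up to step $n$.

\begin{definition}[\textbf{Perturbed best response}]\label{def:pbr}
Let $H:\mc V\to\R$ be continuous and convex. A perturbed best response at step $n$ is any $\mc F_n$-measurable vector
\[
U(n)\in\argmin_{v\in\mc V}\ \ip{\ell(X_n)+P_n}{Av}+H(v).
\]
\end{definition}

The choice $H(v)=\beta^{-1}\sum_r v_r\log v_r$ gives the logit rule with parameter $\beta\in(0,\infty)$. The choice $H=0$ gives exact best response, with arbitrary tie-breaking.

At step $n+1$, a mass $\zeta_j(n+1)$ of travelers of pair $j$ arrives and splits in proportion to $U(n)$, and a fraction $\xi_r(n+1)$ of the load on route $r$ leaves. The authority updates the tolls with step size $a\in(0,1]$. Thus
\begin{align}
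Z_r(n+1)&=\big(1-\xi_r(n+1)\big)Z_r(n)+\zeta_j(n+1)\,U_r(n)/D_j,\qquad r\in\mc R_j,\tag{Update-$X$}\label{eq:X}\\
P_{n+1}&=(1-a)P_n+a\,m(X_n).\tag{Update-$P$}\label{eq:P}
\end{align}

\begin{assumption}\label{as:noise}
There are $\mu\in(0,1)$ and $\kappa\geq1$ such that, given $\mc F_n$, each of the variables $\zeta_j(n+1)/(\mu D_j)$ and $\xi_r(n+1)/\mu$ has mean $1$ and lies in $[1/\kappa,\kappa]$. Also, $\xi_r(n+1)\leq1$.
\end{assumption}

The model of \cite{MKWS21} has one pair, parallel links, logit choice, and i.i.d.\ noise with mean inflow $\lambda=\mu D_1$. As $\mu$ varies, we keep the demands and $\kappa$ fixed. Some normalization of this kind is implicit in \eqref{eq:old}, since for i.i.d.\ arrivals and $\xi_r\equiv\mu$ the total load has limiting variance $\operatorname{Var}(\zeta_1)/(\mu(2-\mu))$.

Fix $\bar x\geq\max\{\kappa^2\sum_jD_j,\ \sum_rZ_r(0)\}$ large enough that $P_{0,i}\leq m_i(\bar x)$ for all $i$. If the total load is at most $\bar x$, then one step later it is at most $(1-\mu/\kappa)\bar x+\kappa\mu\sum_jD_j\leq\bar x$. Hence $X_n\in\mc X:=[0,\bar x]^R$ and $0\le P_{n,i}\leq m_i(\bar x)$ for all $n$. Note also that $\mc Y\subset\mc X$.

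\begin{assumption}[\textbf{Bounded degree}]\label{as:degree}
There is a real $d\geq1$ such that $\ell_i'(x)/x^{d-1}$ is nonincreasing on $(0,\bar x]$ for every $i$.
\end{assumption}

Equivalently, $\ell_i'$ is locally Lipschitz on $(0,\bar x]$ and $x\ell_i''(x)\leq(d-1)\ell_i'(x)$ almost everywhere. This holds for nonconstant polynomials of degree at most $d$ with nonnegative coefficients. It also holds, for some $d$, whenever every $\ell_i'$ is Lipschitz on $[0,\bar x]$ and $\ell_i'(0)>0$. We set
\[
L=d\max_i\ell_i'(\bar x),\qquad \sigma=2\kappa\bar x\sqrt R,\qquad \nu=L\sigma^2 .
\]
These numbers do not depend on $a$, $\mu$, $H$ or the number of routes.

With $u_n=AU(n)$, equation \eqref{eq:X} gives
\begin{equation}\label{eq:increment}
\Delta_n:=X_{n+1}-X_n=\mu(u_n-X_n)+\mu M_{n+1},\qquad \E[M_{n+1}\mid\mc F_n]=0 .
\end{equation}
The inflow and the outflow of each link lie in $[0,\kappa\mu\bar x]$. Therefore $\|\Delta_n\|\leq\mu\sigma$ and $\|M_{n+1}\|\leq\sigma$. The diameter of $\mc X$ is also at most $\sigma$.

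\section{Main Results}\label{sec:results}

Sec.~\ref{ssec:fixed} recalls the target of the dynamics. Sec.~\ref{ssec:conv} states the main theorem and divides its proof into three parts. Sec.~\ref{ssec:tolls} refines the bound on the tolls.

\subsection{Fixed point}\label{ssec:fixed}
Let $\Phi(x)=\sum_ix_i\ell_i(x_i)$ be the total latency.

\begin{definition}[\textbf{Perturbed socially optimal load and toll}]
Let $v^*$ minimize $\Phi(Av)+H(v)$ over $\mc V$. We put $\xs=Av^*$, $\ps=m(\xs)$ and $c^*=\ell(\xs)+\ps=\nabla\Phi(\xs)$.
\end{definition}

The vector $\xs$ is unique because $\Phi$ is strictly convex. For $H=0$ it is the true social optimum. The first-order optimality condition says that $v^*$ minimizes $\ip{c^*}{Av}+H(v)$, so $v^*$ is a perturbed best response at $(\xs,\ps)$. For parallel links and logit choice, this is the fixed point of \cite{MKWS21}.

We center all quantities at this point. For $x\in\mc X$ and $y\in\mc Y$, let
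\begin{gather*}
f(x)=\sum_i\int_{\xs_i}^{x_i}\big(\ell_i(t)-\ell_i(\xs_i)\big)\,dt,\qquad
g(x)=\sum_i\int_{\xs_i}^{x_i}\big(m_i(t)-m_i(\xs_i)\big)\,dt,\\
h(y)=\ip{c^*}{y-\xs}+\min\{H(v):v\in\mc V,\ Av=y\}-H(v^*).
\end{gather*}
These functions are bounded, convex and nonnegative, and they vanish at $\xs$. Moreover, $f+g=B_\Phi(\cdot,\xs)$. With $p_n=P_n-\ps$ and $c_n=\nabla f(X_n)+p_n$, Definition \ref{def:pbr} and \eqref{eq:P} give
\begin{equation}\label{eq:centered}
u_n\in\argmin_{y\in\mc Y}\ \ip{c_n}{y}+h(y),\qquad p_{n+1}=(1-a)p_n+a\nabla g(X_n).
\end{equation}

\subsection{Convergence}\label{ssec:conv}
We measure the error at step $n$ by
\[
\mc E_n=\sum_{i\in[R]}\ell_i'(\xs_i)\,(X_{n,i}-\xs_i)^2+\frac1L\|P_n-\ps\|^2 .
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:noise} and \ref{as:degree} hold. There is a constant $C$, depending only on $d$, with the following property. For all $\mu\in(0,1)$, all $a\in(0,1]$, every continuous convex $H$, and all $n\geq0$ and $\delta>0$,
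\begin{equation}\label{eq:main}
\E[\mc E_n]\leq C\nu\varepsilon_n
\qquad\text{and}\qquad
\Pr\big(\mc E_n\geq C\nu\varepsilon_n+\delta\big)\leq\exp\Big(-\frac{\delta}{C\nu\mu}\Big),
\end{equation}
where $\varepsilon_n=\mu+\exp(-n\min\{a,\mu\}/C)$. Moreover,
\begin{equation}\label{eq:cost}
\limsup_{n\to\infty}\E[\Phi(X_n)]\leq\min_{\mc Y}\Phi+\big(\max_{\mc V}H-\min_{\mc V}H\big)+C\nu\mu .
\end{equation}
\end{theorem}

If $\min_i\ell_i'(0)>0$, then \eqref{eq:main} also bounds the unweighted squared error uniformly in $H$. The middle term of \eqref{eq:cost} equals $\beta^{-1}\sum_jD_j\log|\mc R_j|$ for logit choice, and it vanishes for exact best response.

The theorem covers parameters for which the fixed point of the noiseless recursion is unstable. For example, take two parallel links with $\ell_i(x)=x$, unit demand and logit choice. On perturbations of opposite signs on the two links, the Jacobian is a $2\times2$ matrix with trace $2-a-\mu-\mu\beta/2$, which is less than $-2$ when $\mu\beta\geq8$. Theorem \ref{thm:main} shows that the resulting oscillations still have squared amplitude $\mc O(\mu)$.

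In the setting of \cite{MKWS21}, the degree condition can be dropped.

\begin{corollary}\label{cor:parallel}
Consider one pair, parallel links and logit choice with a fixed $\beta\in(0,\infty)$. Let Assumption \ref{as:noise} hold, and let each $\ell_i'$ be locally Lipschitz. There is a constant $C'$, independent of $\mu\in(0,1)$ and $a\in(0,1]$, such that for all $\delta>0$,
\begin{align*}
\limsup_{n\to\infty}\E\big[\|X_n-\xs\|^2+\|P_n-\ps\|^2\big]&\leq C'\mu,\\
\limsup_{n\to\infty}\Pr\big(\|X_n-\xs\|^2+\|P_n-\ps\|^2\geq\delta\big)&\leq\exp\Big(1-\frac{\delta}{C'\mu}\Big).
\end{align*}
\end{corollary}

The proof of Theorem \ref{thm:main} has three parts. Part 1 collects inequalities that do not depend on the ratio $a/\mu$. Part 2 treats $a\leq\mu/\Lambda$, and Part 3 treats $a>\mu/\Lambda$, where
\[
\tau=4d^4,\qquad \Lambda=8\tau^2d^3 .
\]
We have not optimized the dependence on $d$. Assumptions \ref{as:noise} and \ref{as:degree} are in force in all the lemmas, whose proofs are in Appendix \ref{app:proofs}. The following notion handles the mean and the tail together.

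\begin{definition}[\textbf{Controlled process}]\label{def:controlled}
For a bounded random variable $V$, put $[V]_C=C\nu\mu\log\E\exp(V/(C\nu\mu))$. An adapted sequence $(V_n)$ of bounded real random variables is \emph{controlled} if there is $C\geq1$, depending only on $d$, such that
\[
[V_n]_C\leq C\nu\big(\mu+\exp(-n\min\{a,\mu\}/C)\big)\qquad\text{for all }n\geq0 .
\]
\end{definition}

Because the total load fluctuates, $X_n$ need not lie in $\mc Y$. We therefore introduce a companion sequence in $\mc Y$ and its scaled squared distance from $X_n$:
\[
Y_0=\xs,\qquad Y_{n+1}=(1-\mu)Y_n+\mu u_n,\qquad e_n=L\|X_n-Y_n\|^2 .
\]
Our aim is to show that the following process, which dominates $\mc E_n$, is controlled:
\[
\mc G_n=f(X_n)+g(X_n)+h(Y_n)+\|p_n\|^2/L .
\]

\medskip
\emph{Part 1: One-step inequalities.} The degree condition makes $B_f$ and $B_g$ comparable to the square of a metric.

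\begin{lemma}\label{lem:geometry}
Let $x,y,z\in\mc X$.
\begin{itemize}
\item[(a)] If $\varphi=g$, or $\varphi=f-\vartheta g$ with $0\leq\vartheta\leq1/d$, then
\[
\frac1{2L}\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\leq B_\varphi(x,y)\leq\frac L2\|x-y\|^2 .
\]
In particular, $B_g\leq dB_f$ and $g\le df$.
\item[(b)] $B_g(x,z)\leq\tau\big(\min\{B_f(x,y),B_f(y,x)\}+B_g(y,z)\big)$.
\item[(c)] $f(\xs+t(x-\xs))\leq d^2t^2f(x)$ for $0\leq t\leq1$.
\end{itemize}
\end{lemma}

Choose $X_{-1}\in\mc X$ with $m(X_{-1})=P_0$, and define functions on $\mc X$ by
\[
S_0=B_g(\cdot,X_{-1}),\qquad S_{n+1}=(1-a)S_n+aB_g(\cdot,X_n),\qquad G_n=g-S_n .
\]
Then $G_n$ is an average of tangent planes of $g$, and its gradient is $p_n$ by \eqref{eq:centered}. Put
\[
s_n=S_n(X_n),\qquad r_n=\nabla S_n(X_n)=\nabla g(X_n)-p_n,\qquad \alpha_n=S_n(\xs)=-G_n(\xs).
\]
Thus $s_n$ measures the lag of the tolls behind the current marginal costs, and $\alpha_n$ measures their distance from $\ps$. Since $S_n$ is an average of functions $B_g(\cdot,z)$, Lemma \ref{lem:geometry}(a) and Jensen's inequality give
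\begin{equation}\label{eq:Sbounds}
0\leq S_n\leq\nu/2,\qquad \|r_n\|^2\leq2Ls_n,\qquad \|p_n\|^2\leq2L\alpha_n .
\end{equation}
The function $F_n=f+G_n+h$ on $\mc Y$ is a lower model of the centered social objective $f+g+h$. We attach to it a primal value, a dual gap and a linearized dual gap:
\begin{gather*}
J_n=f(X_n)+G_n(X_n)+h(Y_n),\qquad \Psi_n=-\inf_{\mc Y}F_n,\\
\omega_n=-\big[f(X_n)+G_n(X_n)+\ip{c_n}{u_n-X_n}+h(u_n)\big].
\end{gather*}

\begin{lemma}\label{lem:basic}
We have $J_0\leq\nu$ and $\Psi_0\leq\nu$, and the following statements hold.
\begin{itemize}
\item[\textbf{(C1)}] $\Psi_n\geq\alpha_n\geq0$, \ $0\le s_n\leq\tau\omega_n$, \ and \ $\|c_n\|^2\leq4L\omega_n$.
\item[\textbf{(C2)}] $J_n\geq\frac12f(X_n)+h(Y_n)-2\tau^2d^2\alpha_n$.
\item[\textbf{(C3)}] $J_{n+1}\leq(1-\mu)J_n-\mu\omega_n+2as_n+\nu\mu^2+\mu\ip{c_n}{M_{n+1}}$.
\item[\textbf{(C4)}] If $a(d+1)\leq1$, then $\Psi_{n+1}\leq(1-a(d+1))\Psi_n+ad\,\omega_n$.
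\item[\textbf{(C5)}] The process $(e_n)$ is controlled.
\end{itemize}
\end{lemma}

The obstacle in \textbf{(C3)} is the term $2as_n$, which is caused by the motion of the tolls. Parts 2 and 3 remove it in different ways.

\medskip
\emph{Part 2: Slow tolls.} When $a/\mu$ is small, $-\mu\omega_n$ absorbs $2as_n$. Adding a suitable multiple of \textbf{(C3)} to \textbf{(C4)} then cancels the term $ad\,\omega_n$ as well.

\begin{lemma}\label{lem:slow}
If $a\leq\mu/\Lambda$, then $(\mc G_n)$ is controlled.
\end{lemma}

\emph{Part 3: All other tolls.} Here we need a separate Lyapunov function that dissipates the lag $s_n$. The next lemma provides it and is the central step of the proof.

\begin{lemma}[\textbf{Dissipation of the toll lag}]\label{lem:filter}
Let $a>\mu/\Lambda$. There are bounded nonnegative adapted processes $T_n,\Gamma_n$ and adapted vectors $\pi_n$ such that $s_n\leq\Lambda T_n$, $\|\pi_n\|^2\leq4LT_n$, $T_0+\Gamma_0\leq7\nu$, and
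\begin{equation}\label{eq:filter}
T_{n+1}+\Gamma_{n+1}\leq\Big(1-\frac a2\Big)T_n+(1-\mu)\Gamma_n+\mu\ip{\pi_n}{M_{n+1}+Y_n-X_n}+3\Lambda\nu\mu^2 .
\end{equation}
\end{lemma}

In the main case of the proof, $\Gamma_n$ is a multiple of the equilibrium gap of $Y_n$ for a moving average of the costs with rate $\Lambda a$. This average is used only in the analysis. Combining \eqref{eq:filter} with \textbf{(C3)} gives the last lemma.

\begin{lemma}\label{lem:fast}
If $a>\mu/\Lambda$, then $(\mc G_n)$ is controlled.
\end{lemma}

Theorem \ref{thm:main} follows from Lemmas \ref{lem:slow} and \ref{lem:fast}; see Appendix \ref{app:main}.

\subsection{Accuracy of the tolls}\label{ssec:tolls}
When the response is smooth, slow tolls average out the fluctuations of the loads.

\begin{theorem}\label{thm:tolls}
Let Assumptions \ref{as:noise} and \ref{as:degree} hold, let each $\ell_i$ be three times continuously differentiable, and let travelers use the logit rule with a fixed $\beta\in(0,\infty)$. There is a constant $C'$, which may depend on $\beta$ but not on $\mu\in(0,1)$ or $a\in(0,1]$, such that
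\[
\limsup_{n\to\infty}\E\|P_n-\ps\|^2\leq C'\big(\min\{a,\mu\}+\mu^2\big).
\]
\end{theorem}

The proof linearizes the dynamics and uses a change of variables familiar from linear two-timescale recursions \cite{KT}. As in \cite{HLZ}, fourth moments control the remainder. Here they are supplied by the tail bound in \eqref{eq:main}.

\section{Examples}\label{sec:examples}

The following examples show that the orders above cannot be improved. In each there is one pair, with $D_1=1$ and parallel links, and the initial total load is $1$. We take $\xi_r\equiv\mu$ and i.i.d.\ arrivals equal to $\mu/2$ or $3\mu/2$ with equal probability. Assumption \ref{as:noise} holds with $\kappa=2$.

\begin{proposition}\label{prop:lower}
\leavevmode
\begin{itemize}
\item[\textbf{(S1)}] For any latencies, any $H$ and any rule for setting the tolls,
\[
\liminf_{n\to\infty}\E\|X_n-\xs\|^2\geq\frac{\mu}{8R},\qquad
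\liminf_{n\to\infty}\Pr\Big(\|X_n-\xs\|^2\geq\frac1{16R}\Big)\geq2^{-2-1/\mu}.
\]
\item[\textbf{(S2)}] For one link with $\ell_1(x)=x^2$ and $P_0=\ps$,
\[
\liminf_{n\to\infty}\E\|P_n-\ps\|^2\geq\tfrac12\min\{a,\mu\}+\tfrac1{16}\mu^2 .
\]
\item[\textbf{(S3)}] For two links with $\ell_1(x)=x$, $\ell_2(x)=x+2$, $H=0$ and $(X_0,P_0)=(\xs,\ps)$, if $\mu\leq10^{-4}$ and $a\leq\mu/3$, then
\[
\limsup_{n\to\infty}\E\|P_n-\ps\|^2\geq10^{-4}\mu .
\]
\end{itemize}
\end{proposition}

By \textbf{(S1)}, no toll rule improves on the order $\mu$ for the loads, or on the order $1/\mu$ in the exponent of the tail bound. By \textbf{(S2)}, both terms in Theorem \ref{thm:tolls} are needed. By \textbf{(S3)}, that theorem does not extend to exact best response. In that case the order $\mu$ in Theorem \ref{thm:main} can be sharp for the tolls too, however slowly they are updated.

\section{Conclusions and Future Work}\label{sec:conclusion}

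Under Assumptions \ref{as:noise} and \ref{as:degree}, the toll update of \cite{MKWS21} reaches the order of accuracy that the arrival noise permits. This holds for every toll step size and every convexly perturbed best response. The choice of $a$ governs the transient and, under smooth logit choice, the fluctuations of the tolls themselves.

In our network model a traveler keeps the route chosen on arrival and loads all of its links at once. We do not treat rerouting at intermediate nodes or propagation between links. We also do not know the best dependence of $C$ on $d$, or whether a bound uniform in $H$ holds without the degree condition.

\appendix

\section{A drift criterion for controlled processes}\label{app:drift}

The functional $[\,\cdot\,]_C$ is monotone, and it is convex by H\"older's inequality. It is nonincreasing in $C$ by Jensen's inequality, and $[tV]_{tC}=t[V]_C$ for $t>0$. Hence the constant in Definition \ref{def:controlled} can always be increased, and $[V+W]_{2C}\leq[V]_C+[W]_C$. It follows that a process is controlled if it is bounded above by a linear combination of a fixed number of controlled processes, with nonnegative coefficients depending only on $d$. The constant process $\nu\mu$ is controlled.

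The next lemma is a version of the exponential drift method; compare \cite{Hajek}.

\begin{lemma}\label{lem:drift}
Let $C\geq1$ depend only on $d$, and let $\min\{a,\mu\}/C\leq\gamma\leq1$. Suppose that adapted sequences of bounded random variables satisfy $V_0\leq C\nu$ and
\[
V_{n+1}\leq(1-\gamma)V_n+\gamma W_n-Q_n+N_{n+1},
\]
where $(W_n)$ is controlled, $\E[N_{n+1}\mid\mc F_n]=0$, and $N_{n+1}^2\leq C\nu\mu Q_n$. Then $(V_n)$ is controlled.
\end{lemma}

\begin{proof}
Increase $C$ so that it also serves for $(W_n)$. Hoeffding's lemma gives
\[
\E\Big[\exp\frac{N_{n+1}}{C\nu\mu}\,\Big|\,\mc F_n\Big]\leq\exp\frac{Q_n}{2C\nu\mu}.
\]
Put $\theta=\min\{a,\mu\}/(2C)\leq\gamma/2$. Since $Q_n\geq0$, conditioning on $\mc F_n$ and then using convexity gives
\[
[V_{n+1}]_C\leq[(1-\gamma)V_n+\gamma W_n]_C\leq(1-\gamma)[V_n]_C+\gamma C\nu\big(\mu+\exp(-\theta n)\big).
\]
We have $2(1-\gamma)+\gamma\leq2(1-\theta)\leq2\exp(-\theta)$. By induction, $[V_n]_C\leq C\nu(\mu+2\exp(-\theta n))$. So $(V_n)$ is controlled with constant $2C$.
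\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:geometry}}
All the functions are sums over links. We argue on one link, drop its index, and then sum.

(a) By Assumption \ref{as:degree}, $m$ is Lipschitz on $[0,\bar x]$ and $\ell'\leq m'\leq d\ell'\leq L$ almost everywhere. So $\varphi'$ is nondecreasing and $L$-Lipschitz, which gives the upper bound. Let $q=|\varphi'(x)-\varphi'(y)|\le L|x-y|$. For $t$ between $x$ and $y$, we have $|\varphi'(t)-\varphi'(y)|\geq\max\{q-L|x-t|,0\}$. Integrating over $t$ gives $B_\varphi(x,y)\geq q^2/(2L)$.

(b) Let $w=\max\{x,y\}$, and put
\[
\Theta(x,y)=\ell'(w)(x-y)^2,\qquad \rho(x,y)=\Big|\int_y^x\sqrt{\ell'(t)}\,dt\Big| .
\]
The point a fraction $t$ of the way from $\min\{x,y\}$ to $w$ is at least $tw$. At that point, $\ell'$ therefore lies between $t^{d-1}\ell'(w)$ and $\ell'(w)$. Insert these bounds in
\[
B_f(x,y)=(x-y)^2\int_0^1(1-t)\,\ell'\big(y+t(x-y)\big)\,dt .
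\]
The lower bound is $\Theta/(d(d+1))$ if $w=x$, and $\Theta/(d+1)$ if $w=y$. Hence
\begin{equation}\label{eq:Theta}
\frac{\Theta(x,y)}{2d^2}\leq B_f(x,y)\leq\frac{\Theta(x,y)}2 .
\end{equation}
The same bounds on $\ell'$ give $\frac2{d+1}\sqrt\Theta\leq\rho\leq\sqrt\Theta$. Also,
\[
B_f(x,y)\leq|x-y|\,|\ell(x)-\ell(y)|\leq\sqrt\Theta\,\rho\leq d\rho^2 .
\]
Thus $\rho^2/(2d^2)\leq B_f\leq B_g\leq d^2\rho^2$. Since $\rho$ is symmetric and $\rho(x,z)^2\leq2\rho(x,y)^2+2\rho(y,z)^2$, statement (b) follows with $\tau=4d^4$.

(c) Let $x_t=\xs+t(x-\xs)$. Then $\max\{x_t,\xs\}\leq\max\{x,\xs\}$. By \eqref{eq:Theta},
\[
f(x_t)\leq\tfrac12\Theta(x_t,\xs)\leq\tfrac12t^2\,\Theta(x,\xs)\leq d^2t^2f(x).
\]
\qed

\subsection{Proof of Lemma \ref{lem:basic}}
Since $h(Y_0)=0$, we have $J_0\leq(f+g)(X_0)\leq\nu$. Since $F_0=f+g+h-S_0\geq-\nu/2$, we have $\Psi_0\leq\nu$.

\smallskip
Proof of \textbf{(C1)}: We have $F_n(\xs)=-\alpha_n$, so $\Psi_n\geq\alpha_n$. The gradient of $f+G_n$ at $X_n$ is $c_n$. Hence, for $y\in\mc Y$,
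\begin{equation}\label{eq:expand}
F_n(y)=f(X_n)+G_n(X_n)+\ip{c_n}{y-X_n}+h(y)+B_f(y,X_n).
\end{equation}
The minimizing property of $u_n$ in \eqref{eq:centered} now gives
\begin{equation}\label{eq:model}
B_f(y,X_n)\leq F_n(y)+\omega_n .
\end{equation}
At $y=\xs$ this reads $B_f(\xs,X_n)+\alpha_n\leq\omega_n$. Averaging Lemma \ref{lem:geometry}(b) over the points $z$ that make up $S_n$ gives
\begin{equation}\label{eq:triangle}
S_n(x)\leq\tau\big(\min\{f(x),B_f(\xs,x)\}+\alpha_n\big),\qquad x\in\mc X .
\end{equation}
So $s_n\leq\tau\omega_n$. Finally, Lemma \ref{lem:geometry}(a) and \eqref{eq:Sbounds} give
\[
\|c_n\|^2\leq2\|\nabla f(X_n)\|^2+2\|p_n\|^2\leq4L\big(B_f(\xs,X_n)+\alpha_n\big)\leq4L\omega_n .
\]

\smallskip
Proof of \textbf{(C2)}: Let $t=1/(2\tau d^2)$ and $x_t=\xs+t(X_n-\xs)$. The function $G_n$ is affine, $G_n(\xs)\leq0$ and $g\geq0$. By \eqref{eq:triangle} and Lemma \ref{lem:geometry}(c),
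\[
-tG_n(X_n)\leq-G_n(x_t)\leq S_n(x_t)\leq\tau\big(d^2t^2f(X_n)+\alpha_n\big).
\]
Dividing by $t$ gives $-G_n(X_n)\leq\frac12f(X_n)+2\tau^2d^2\alpha_n$.

\smallskip
Proof of \textbf{(C3)}: By \eqref{eq:Sbounds},
\begin{equation}\label{eq:rDelta}
|\ip{r_n}{\Delta_n}|\leq\mu\sqrt{2\nu s_n}.
\end{equation}
The function $G_{n+1}-G_n=a(S_n-B_g(\cdot,X_n))$ is affine, with value $as_n$ and gradient $ar_n$ at $X_n$. Its value at $X_{n+1}$ is therefore $a(s_n+\ip{r_n}{\Delta_n})\leq2as_n+\nu\mu^2/2$. In addition,
\begin{align*}
(f+G_n)(X_{n+1})&\leq(f+G_n)(X_n)+\ip{c_n}{\Delta_n}+\nu\mu^2/2,\\
h(Y_{n+1})&\leq(1-\mu)h(Y_n)+\mu h(u_n).
\end{align*}
Add these three bounds, substitute \eqref{eq:increment}, and use the definition of $\omega_n$.

\smallskip
Proof of \textbf{(C4)}: For $y\in\mc Y$, the inequalities $B_g\leq dB_f$ and \eqref{eq:model} give
\begin{align*}
F_{n+1}(y)&=(1-a)F_n(y)+a(f+g+h)(y)-aB_g(y,X_n)\\
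&\geq(1-a-ad)F_n(y)-ad\,\omega_n .
\end{align*}
Since $1-a-ad\geq0$, we can take the infimum over $y$.

\smallskip
Proof of \textbf{(C5)}: We have $X_{n+1}-Y_{n+1}=(1-\mu)(X_n-Y_n)+\mu M_{n+1}$. Hence
\[
e_{n+1}\leq(1-\mu)e_n+\nu\mu^2-Q_n+N_{n+1},
\]
where $Q_n=\mu(1-\mu)e_n$ and $N_{n+1}=2\mu(1-\mu)L\ip{X_n-Y_n}{M_{n+1}}$. Here $N_{n+1}^2\leq4\nu\mu Q_n$ and $e_0\leq\nu$. Lemma \ref{lem:drift} applies with $\gamma=\mu$ and $W_n=\nu\mu$. \qed

\subsection{Proof of Lemma \ref{lem:slow}}
By \textbf{(C1)} and $\Lambda\geq4\tau$, we have $2as_n\leq\mu\omega_n/2$. So \textbf{(C3)} has the form required by Lemma \ref{lem:drift}, with $\gamma=\mu$, $W_n=\nu\mu$, $Q_n=\mu\omega_n/2$ and $N_{n+1}=\mu\ip{c_n}{M_{n+1}}$. Indeed, $N_{n+1}^2\leq4\nu\mu^2\omega_n=8\nu\mu Q_n$. Hence $(J_n)$ is controlled.

Next, let $\eta=(d+\frac12)a/\mu$ and $V_n=\Psi_n+\eta J_n$. Then
\[
\eta\leq\frac{2d}{\Lambda}=\frac1{4\tau^2d^2}\leq\frac1{16\tau}.
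\]
By \textbf{(C1)} and \textbf{(C2)}, $V_n\geq\alpha_n/2$. Since $a(d+1)\le1$, we may add $\eta$ times \textbf{(C3)} to \textbf{(C4)}:
\begin{align*}
V_{n+1}\leq{}&\Big(1-\frac a2\Big)V_n-a\Big(d+\frac12\Big)\Psi_n-a\Big(d+\frac{1-\eta}2\Big)J_n\\
&-\frac a2\omega_n+2\eta as_n+\eta\nu\mu^2+\eta\mu\ip{c_n}{M_{n+1}} .
\end{align*}
As $\Psi_n\geq0$, the second and third terms together are at most $-a(d+\frac{1-\eta}2)(\Psi_n+J_n)$. By \eqref{eq:expand} at $y=Y_n$ and \textbf{(C1)},
\[
-(\Psi_n+J_n)\leq F_n(Y_n)-J_n\leq2\sqrt{\omega_ne_n}+\frac{e_n}2\leq\frac{\omega_n}{16d}+17d\,e_n .
\]
Since $0\le d+\frac{1-\eta}2\leq2d$, those two terms are at most $a\omega_n/8+34ad^2e_n$. Also, $2\eta as_n\leq a\omega_n/8$ and $\eta\mu\leq2da$. Therefore
\[
V_{n+1}\leq\Big(1-\frac a2\Big)V_n+\frac a2\big(68d^2e_n+4d\nu\mu\big)-\frac a4\omega_n+\eta\mu\ip{c_n}{M_{n+1}} .
\]
The square of the last term is at most $16d^2a^2\nu\omega_n\leq64d^2\nu\mu\cdot a\omega_n/4$, and $V_0\leq2\nu$. By \textbf{(C5)} and Lemma \ref{lem:drift}, $(V_n)$ is controlled, and hence so is $(\alpha_n)$. Finally, $g\leq df$, \eqref{eq:Sbounds} and \textbf{(C2)} give
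\[
\mc G_n\leq2(d+1)\big(J_n+2\tau^2d^2\alpha_n\big)+2\alpha_n .
\]
So $(\mc G_n)$ is controlled. \qed

\subsection{Proof of Lemma \ref{lem:filter}}
Since $S_n$ and $g$ differ by an affine function, $S_n(X_{n+1})=s_n+\ip{r_n}{\Delta_n}+B_g(X_{n+1},X_n)$. Hence
\begin{equation}\label{eq:srec}
s_{n+1}=(1-a)\big(s_n+\ip{r_n}{\Delta_n}\big)+B_g(X_{n+1},X_n).
\end{equation}

Suppose first that $a>1/(2\Lambda)$. By \eqref{eq:rDelta}, $|\ip{r_n}{\Delta_n}|\leq as_n/2+\nu\mu^2/a$. So $s_{n+1}\leq(1-a/2)s_n+3\Lambda\nu\mu^2$, and we can take $T_n=s_n$, $\Gamma_n=0$ and $\pi_n=0$.

From now on let $\mu/\Lambda<a\leq1/(2\Lambda)$. Put
\[
b=\Lambda a\in\big(\mu,\tfrac12\big],\qquad \vartheta=\frac1{\Lambda-1}\leq\frac1d,\qquad k=f-\vartheta g .
\]
Then $(1+\vartheta)a=\vartheta b$, and Lemma \ref{lem:geometry}(a) applies to $k$.

\smallskip
\emph{Step 1: Splitting the averaged cost.} Define
\[
\tilde S_0=B_k(\cdot,X_0),\qquad \tilde S_{n+1}=(1-b)\tilde S_n+bB_k(\cdot,X_n).
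\]
Let $q_n$ be the gradient of the affine function $k-\tilde S_n$. Put $\tilde s_n=\tilde S_n(X_n)\geq0$ and $\tilde r_n=\nabla k(X_n)-q_n$. Then $q_{n+1}=q_n+b\tilde r_n$, just as $p_{n+1}=p_n+ar_n$. By the same arguments as before, $\|\tilde r_n\|^2\leq2L\tilde s_n$, and \eqref{eq:rDelta} and \eqref{eq:srec} hold with $(\tilde s,\tilde r,b,k)$ in place of $(s,r,a,g)$. Set
\[
z_n=q_n+(1+\vartheta)p_n,\qquad \pi_n=c_n-z_n=\tilde r_n+\vartheta r_n .
\]
Then $z_{n+1}-z_n=b\tilde r_n+(1+\vartheta)ar_n=b\pi_n$. That is, $z_n$ is a moving average of the costs:
\begin{equation}\label{eq:z}
z_{n+1}=(1-b)z_n+bc_n .
\end{equation}

\smallskip
\emph{Step 2: The lag.} Let $T_n=\tilde s_n+\vartheta s_n$. Then $s_n\leq\Lambda T_n$, and $\|\pi_n\|^2\leq2\|\tilde r_n\|^2+2\vartheta^2\|r_n\|^2\leq4LT_n$. The two versions of \eqref{eq:srec}, with $B_k+\vartheta B_g=B_f$, give
\begin{align*}
T_{n+1}={}&(1-b)\tilde s_n+\vartheta(1-a)s_n+\ip{\pi_n}{\Delta_n}\\
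&-b\ip{\tilde r_n}{\Delta_n}-\vartheta a\ip{r_n}{\Delta_n}+B_f(X_{n+1},X_n).
\end{align*}
By \eqref{eq:rDelta}, $|\ip{r_n}{\Delta_n}|\leq s_n/2+\nu\mu^2$ and $|\ip{\tilde r_n}{\Delta_n}|\leq\tilde s_n/2+\nu\mu^2$. Since $b\geq a$, we obtain
\begin{equation}\label{eq:T}
T_{n+1}\leq\Big(1-\frac a2\Big)T_n+\ip{\pi_n}{\Delta_n}+3\nu\mu^2 .
\end{equation}

\smallskip
\emph{Step 3: The equilibrium gap.} For $y\in\mc Y$ and $z\in\R^R$, let
\[
\Gamma(y,z)=\ip zy+h(y)-\inf_{y'\in\mc Y}\big(\ip z{y'}+h(y')\big)\geq0 .
\]
This function is convex in $y$ for fixed $z$, and convex in $z$ for fixed $y$. By \eqref{eq:centered}, $\Gamma(u_n,c_n)=0$. Hence, for every $y\in\mc Y$,
\[
\Gamma(y,c_n)=\ip{c_n}{y-u_n}+h(y)-h(u_n)=\Gamma(y,z_n)-\Gamma(u_n,z_n)+\ip{\pi_n}{y-u_n}.
\]
We use, in turn, \eqref{eq:z} with convexity in $z$, this identity, and convexity in $y$:
\begin{align*}
\Gamma(Y_{n+1},z_{n+1})&\leq(1-b)\Gamma(Y_{n+1},z_n)+b\,\Gamma(Y_{n+1},c_n)\\
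&=\Gamma(Y_{n+1},z_n)-b\,\Gamma(u_n,z_n)+b\ip{\pi_n}{Y_{n+1}-u_n}\\
&\leq(1-\mu)\Gamma(Y_n,z_n)-(b-\mu)\Gamma(u_n,z_n)-b(1-\mu)\ip{\pi_n}{u_n-Y_n}.
\end{align*}
The middle term is nonpositive because $b>\mu$. With $\Gamma_n=\frac{\mu}{b(1-\mu)}\Gamma(Y_n,z_n)$, it follows that
\[
\Gamma_{n+1}\leq(1-\mu)\Gamma_n-\mu\ip{\pi_n}{u_n-Y_n}.
\]
Add this to \eqref{eq:T}. Since $\Delta_n-\mu(u_n-Y_n)=\mu(M_{n+1}+Y_n-X_n)$, we obtain \eqref{eq:filter}.

It remains to bound the initial values. We have $T_0=\vartheta s_0\leq\nu$. The vectors $q_0=\nabla k(X_0)$ and $p_0=\nabla g(X_{-1})$ have norm at most $L\sigma$, so $\|z_0\|\leq3L\sigma$. As $h\geq0=h(\xs)$, we get $\Gamma(\xs,z_0)\leq\sigma\|z_0\|\leq3\nu$. Finally, $\mu<b\leq\frac12$ gives $\Gamma_0\leq6\nu$. \qed

\subsection{Proof of Lemma \ref{lem:fast}}
Let $K=16\Lambda^2$, $\gamma=\mu/(8\Lambda)\leq\min\{\mu,a/8\}$, and
\[
V_n=J_n+K(T_n+\Gamma_n).
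\]
We have $J_n+s_n=f(X_n)+g(X_n)+h(Y_n)\geq0$. Together with $\mu<\Lambda a$ and $s_n\leq\Lambda T_n$, this gives
\[
(1-\mu)J_n+2as_n\leq(1-\gamma)J_n+(\mu+2a)s_n\leq(1-\gamma)J_n+\frac{Ka}8T_n .
\]
Moreover,
\[
\mu|\ip{\pi_n}{Y_n-X_n}|\leq2\mu\sqrt{T_ne_n}\leq\frac a8T_n+\frac{8\mu^2}{a}e_n\leq\frac a8T_n+8\Lambda\mu e_n .
\]
Adding $K$ times \eqref{eq:filter} to \textbf{(C3)} therefore yields
\[
V_{n+1}\leq(1-\gamma)V_n+8K\Lambda\mu\,(e_n+\nu\mu)-Q_n+N_{n+1},
\]
where $Q_n=\mu\omega_n+KaT_n/8$ and $N_{n+1}=\mu\ip{c_n+K\pi_n}{M_{n+1}}$. Here
\[
N_{n+1}^2\leq8\nu\mu^2(\omega_n+K^2T_n)\leq64K\Lambda\,\nu\mu\,Q_n ,
\]
and $V_0\leq8K\nu$. By \textbf{(C5)}, Lemma \ref{lem:drift} applies with $W_n=64K\Lambda^2(e_n+\nu\mu)$. So $(V_n)$ is controlled.

Now $V_n\geq J_n+2s_n=f(X_n)+g(X_n)+h(Y_n)+s_n$, and
\[
\|p_n\|^2\leq2\|\nabla g(X_n)\|^2+2\|r_n\|^2\leq4L\big(g(X_n)+s_n\big).
\]
Hence $\mc G_n\leq5V_n$. \qed

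\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
For $x\in\mc X$, convexity of the latencies and $x_i\geq0$ give
\begin{align*}
f(x)+g(x)&=\sum_i\Big[x_i\big(\ell_i(x_i)-\ell_i(\xs_i)\big)-\xs_i\ell_i'(\xs_i)(x_i-\xs_i)\Big]\\
&\geq\sum_i\ell_i'(\xs_i)(x_i-\xs_i)^2 .
\end{align*}
So $\mc E_n\leq\mc G_n$. By Lemmas \ref{lem:slow} and \ref{lem:fast}, $[\mc G_n]_C\leq C\nu\varepsilon_n$ for some $C$ depending only on $d$. Jensen's inequality gives $\E[\mc G_n]\leq C\nu\varepsilon_n$. Markov's inequality for $\exp(\mc G_n/(C\nu\mu))$ gives the tail bound in \eqref{eq:main}.

By the definition of $h$, $\ip{c^*}{Y_n-\xs}\leq h(Y_n)+H(v^*)-\min H$. Hence
\begin{align*}
\Phi(X_n)&=\Phi(\xs)+\ip{c^*}{X_n-\xs}+f(X_n)+g(X_n)\\
&\leq\Phi(\xs)+H(v^*)-\min H+\mc G_n+\ip{c^*}{X_n-Y_n}.
\end{align*}
Optimality of $v^*$ gives $\Phi(\xs)+H(v^*)\leq\min_{\mc Y}\Phi+\max H$. Also, $\E[X_n-Y_n]=(1-\mu)^n(X_0-\xs)\to0$. This proves \eqref{eq:cost}. \qed

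\subsection{Proof of Corollary \ref{cor:parallel}}
The costs $\ell(X_n)+P_n$ and $c^*$ lie in a bounded set that does not depend on $a$ or $\mu$. So there is $\underline u>0$, independent of $a$ and $\mu$, such that all coordinates of the logit responses $u_n$ and $\xs$ are at least $\underline u$. Writing $\xi=\xi_i(n+1)\in[\mu/\kappa,\kappa\mu]$, we have
\[
X_{n+1,i}\geq(1-\xi)X_{n,i}+\mu\underline u/\kappa\geq(1-\xi)X_{n,i}+\xi\,\underline u/\kappa^2 .
\]
Thus the positive part of $\underline u/\kappa^2-X_{n,i}$ is multiplied by at most $1-\mu/\kappa$ in each step. From some deterministic step $n_0$ on, all loads are therefore at least $\underline x=\underline u/(2\kappa^2)$.

Replace each $\ell_i$ on $[0,\underline x]$ by its tangent line at $\underline x$. This does not change the dynamics after step $n_0$. It does not change $\xs$ or $\ps$ either, since the first-order condition at $\xs$ is unaffected. The new latencies have Lipschitz derivatives on $[0,\bar x]$, bounded below by $\min_i\ell_i'(\underline x)>0$. They satisfy Assumption \ref{as:degree} with a value of $d$ independent of $a$ and $\mu$.

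Apply Theorem \ref{thm:main} conditionally on $\mc F_{n_0}$, with the same $\bar x$, and let $n\to\infty$. All weights $\ell_i'(\xs_i)$ are positive, so both claims follow from \eqref{eq:main}. \qed

\subsection{Proof of Theorem \ref{thm:tolls}}
Constants in $\mc O(\cdot)$ are independent of $a$, $\mu$ and $n$. For a sequence $W$ of random vectors, let $\|W\|_*=\limsup_n(\E\|W_n\|^2)^{1/2}$. Put $x_n=X_n-\xs$. Logit choice uses every route, so $\xs_i>0$ and $\ell_i'(\xs_i)>0$ for all $i$. Integrating the tail bound in \eqref{eq:main} gives
\begin{equation}\label{eq:fourth}
\limsup_{n\to\infty}\E\big[(\|x_n\|^2+\|p_n\|^2)^2\big]=\mc O(\mu^2),\qquad \|x\|_*+\|p\|_*=\mc O(\sqrt\mu).
\end{equation}
This proves the theorem if $a\geq\mu$, and also if $a$ exceeds any fixed positive constant. So assume that $a<\mu$ and that $a$ is sufficiently small.

We have $u_n=\nabla\chi(c^*+c_n)$ and $\xs=\nabla\chi(c^*)$, where $\chi$ is the smooth concave function
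\[
\chi(c)=-\frac1\beta\sum_jD_j\log\sum_{r\in\mc R_j}\exp\big(-\beta(A^\top c)_r\big).
\]
Let $\Sigma=-\nabla^2\chi(c^*)\succeq0$, $\ms D_\ell=\diag(\ell_i'(\xs_i))\succ0$ and $\ms D_m=\diag(m_i'(\xs_i))\succ0$. The matrix $\ms B=\ms I+\Sigma\ms D_\ell=(\ms D_\ell^{-1}+\Sigma)\ms D_\ell$ is invertible. Taylor's theorem on the compact state space gives
\begin{align*}
x_{n+1}-x_n&=\mu\big(-\ms Bx_n-\Sigma p_n+M_{n+1}+\varrho_n\big),\\
p_{n+1}-p_n&=a\big(\ms D_mx_n-p_n+\varrho_n'\big),
\end{align*}
with remainders of size $\mc O(\|x_n\|^2+\|p_n\|^2)$. By \eqref{eq:fourth}, $\|\varrho\|_*+\|\varrho'\|_*=\mc O(\mu)$.

Put $w_n=p_n+(a/\mu)\ms D_m\ms B^{-1}x_n$ and $\ms K=\ms I+\ms D_m\ms B^{-1}\Sigma$. Then $\|w-p\|_*=\mc O(a/\sqrt\mu)=\mc O(\sqrt a)$, and
\begin{equation}\label{eq:w}
w_{n+1}=(\ms I-a\ms K)w_n+a\varrho_n''+a\ms D_m\ms B^{-1}M_{n+1},
\end{equation}
where $\varrho_n''=\varrho_n'+\ms D_m\ms B^{-1}\varrho_n+\ms K(w_n-p_n)$ satisfies $\|\varrho''\|_*=\mc O(\mu+\sqrt a)$.

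The matrix $\ms B^{-1}\Sigma=\ms B^{-1}(\Sigma+\Sigma\ms D_\ell\Sigma)\ms B^{-\top}$ is symmetric and positive semidefinite. So $\ms K$ is self-adjoint for the inner product $\ip{x}{\ms D_m^{-1}y}$, and its eigenvalues are at least $1$. For small $a$, the operator norm of $\ms I-a\ms K$ for this inner product is therefore at most $1-a$.

Now unroll \eqref{eq:w}. The initial term tends to zero. The terms $\varrho''$ contribute $\mc O(\mu+\sqrt a)$ to $\|w\|_*$, by the triangle inequality. The martingale terms are orthogonal, so their sum has second moment $\mc O\big(a^2\sum_{k\geq0}(1-a)^{2k}\big)=\mc O(a)$. Hence $\|p\|_*\leq\|w\|_*+\|w-p\|_*=\mc O(\mu+\sqrt a)$. \qed

\subsection{Proof of Proposition \ref{prop:lower}}
The excess total load $I_n=\sum_iX_{n,i}-1$ satisfies $I_0=0$ and $I_{n+1}=(1-\mu)I_n\pm\mu/2$, with independent fair signs. So $I_n$ is symmetric, and
\[
\E[I_n^2]\to v:=\frac{\mu}{4(2-\mu)}\geq\frac\mu8 .
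\]

Proof of \textbf{(S1)}: We have $\|X_n-\xs\|^2\geq I_n^2/R$, which gives the first claim. Let $k=\lceil1/\mu\rceil$ and $n\geq k$. With probability at least $2^{-k-1}\geq2^{-2-1/\mu}$, we have $I_{n-k}\geq0$ and the next $k$ signs are positive. On this event, $I_n\geq\frac12(1-(1-\mu)^k)>\frac14$.

\smallskip
Proof of \textbf{(S2)}: Here $m_1(x)=2x^2$ and $X_n=1+I_n$, so
\[
p_n=a\sum_{k<n}(1-a)^{n-1-k}\big(4I_k+2I_k^2\big).
\]
When all signs are reversed, the linear part changes sign and the quadratic part does not. The two parts are therefore orthogonal. The mean of the quadratic part tends to $2v\geq\mu/4$. Put $q=(1-a)(1-\mu)$. Since $\E[I_kI_{k+l}]=(1-\mu)^l\E[I_k^2]$ for $l\geq0$, the second moment of the linear part tends to
\[
16va^2\sum_{k,l\geq0}(1-a)^{k+l}(1-\mu)^{|k-l|}
=\frac{16va}{2-a}\cdot\frac{1+q}{1-q}\geq\frac{a\mu}{a+\mu}\geq\frac12\min\{a,\mu\}.
\]

\smallskip
Proof of \textbf{(S3)}: Here $\xs=\ps=(1,0)$ and $m(x)=x$. The total load and both tolls stay in $[0,3/2]$. The cost of link 1 minus the cost of link 2 is
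\[
\delta_n=X_{n,1}+P_{n,1}-X_{n,2}-P_{n,2}-2=I_n-2X_{n,2}+p_{n,1}-p_{n,2}.
\]
In one step, the loads change $\delta_n$ by at most $3\mu$, and the tolls change it by at most $3a\leq\mu$. If $\delta_n>0$, then $X_{n,1}-X_{n,2}\geq\frac12$ and all arrivals take link 2, so $\delta_{n+1}-\delta_n\leq-\mu/2-\mu/2+3a\leq0$. Since $\delta_0=0$, it follows that $\delta_n\leq4\mu$ for all $n$. Therefore
\[
\max\{I_n,0\}\leq4\mu+2X_{n,2}+\sqrt2\,\|p_n\| .
\]

Let $\bar p=\limsup_n\E\|p_n\|$. The toll $p_{n,2}=P_{n,2}$ is a moving average of the loads on link 2, so $\liminf_n\E[X_{n,2}]\leq\bar p$. As a weighted sum of independent signs, $I_n$ satisfies $\E[I_n^4]\leq3\E[I_n^2]^2$. H\"older's inequality then gives $\E|I_n|\geq(\E[I_n^2]/3)^{1/2}$. By symmetry, $\liminf_n\E\max\{I_n,0\}\geq\sqrt{\mu/96}\geq\sqrt\mu/10$. Hence
\[
(2+\sqrt2)\,\bar p\geq\sqrt\mu/10-4\mu .
\]
For $\mu\leq10^{-4}$ this gives $\bar p\geq\sqrt\mu/100$, and Jensen's inequality proves the claim. \qed

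\end{document}
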